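# Data Summarization in Few Passes: The Pass Complexity of Two-Stage Submodular Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-stage submodular maximization asks for a summary of $\ell$ elements from which each of many submodular functions can choose a good set of $k$ elements. Mitrovic, Kazemi, Zadimoghaddam and Karbasi gave the first streaming algorithm for this problem. We determine the ratio that streaming algorithms can approach and the number of passes they need. For all $k$ and $p$, the best ratio achievable with $p$ passes and small memory is
$$\rho_k-\Theta\big(\min\{1/\sqrt p,\ \sqrt k/p\}\big),$$
where $\rho_k>0.58$ is explicit and the hidden constants are absolute. The algorithm is deterministic and the lower bound is unconditional. In the worst case, coming within $\epsilon$ of the limit takes $\Theta(1/\epsilon^2)$ passes, whereas $O(1/\epsilon)$ passes suffice for one submodular function. We also reach $\rho_k-\epsilon$ in $O(1/\epsilon)$ distributed rounds.

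## 1 Introduction

Many systems solve the same kind of selection problem repeatedly over one large dataset. The objective changes from one request to the next, but it is usually **submodular**. It then pays to shrink the dataset once and answer every request from the summary.

Consider a video service that caches $\ell$ titles at a regional server and shows each viewer $k$ of them. A good cache must serve many viewers, and it must serve them evenly. Having $2k$ suitable titles for one viewer does not make up for having none for another.

Balkanski et al. [2] formalized this task as **two-stage submodular maximization**. Mitrovic et al. [17] observed that a dataset worth summarizing may not fit in memory, and designed streaming and distributed algorithms with ratios about $1/6$ and $0.216$. For one submodular function, $O(1/\epsilon)$ passes recover the centralized ratio $1-1/e$ up to $\epsilon$ [12, 20]. Is summarizing for many functions as easy to scale as optimizing one?

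**Our Contributions.** We show that it is not, and we find the cost up to a constant factor. Define
$$\phi(j)=1-(1-1/k)^{\min\{j,k\}},\qquad \Psi(a)=\mathbb E\,\phi(\mathrm{Poi}(a)),\qquad \rho_k=\Psi(k),$$
with $0^0=1$, and let
$$\varepsilon_{k,p}=\min\{1/\sqrt p,\ \sqrt k/p\}.$$
Below, $n$ is the number of elements and $m$ is the number of functions.

**Theorem 1.** *There are absolute constants $C_1,C_2>0$ such that the following hold for all $k,p\ge1$.*

*(a) A deterministic $p$-pass algorithm stores $O(\ell\log(2\ell)/\varepsilon_{k,p})$ elements and has ratio at least $\rho_k-C_1\varepsilon_{k,p}$.*

*(b) No randomized $p$-pass algorithm with memory polynomial in $\ell$, $m$ and $\log n$ has ratio $\rho_k-C_2\varepsilon_{k,p}$, even with unlimited computation.*

Thus $\rho_k$ is the exact limit of constant-pass summarization, and the ratio $\rho_k-\epsilon$ takes $\Theta(\min\{1/\epsilon^2,\sqrt k/\epsilon\})$ passes.

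The cause is the evenness requirement. With $p$ passes, an algorithm can equalize the number of useful elements per function only up to a relative error of $1/\sqrt p$. A smooth objective would lose the square of this error. The hard cap of $k$ elements makes the loss linear, unless it is masked by the Poisson fluctuations of relative size $1/\sqrt k$ that are present anyway.

**Table 1.** Guarantees for monotone submodular functions. (R) marks a guarantee in expectation.

| Algorithm | Approx. | Setup | Passes or rounds |
|---|---|---|---|
| Continuous relaxation [2] | $1-1/e-o_k(1)$ | Centralized | – |
| Replacement-Greedy [21] | $\frac12(1-e^{-2})$ | Centralized | – |
| Replacement-Streaming [17] | $1/(6+\epsilon)$ | Streaming | 1 |
| Replacement-Distributed (R) [17] | $\frac14(1-e^{-2})$ | Distributed | 2 |
| Queue-Streaming (this paper) | $\rho_k-\epsilon$ | Streaming | $O(\min\{\epsilon^{-2},\sqrt k/\epsilon\})$ |
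| Lower bound (this paper) | $\rho_k-\epsilon$ | Streaming | $\Omega(\min\{\epsilon^{-2},\sqrt k/\epsilon\})$ |
| Queue-Distributed (R) (this paper) | $(1-1/r)\rho_k$ | Distributed | $r$ |

## 2 Related Work

In the centralized setting, Balkanski et al. [2] approach $1-1/e$ as $k$ grows, and Stan et al. [21] obtain $\frac12(1-e^{-2})$ for all $k$. Nikolaou et al. [18] obtain $(1-1/e)(1-e^{-k}k^k/k!)$ for weighted threshold potentials. The closest work to ours is [17], from which we take the idea of accepting an element when its average gain over the functions exceeds a threshold. We know of no published tight multi-pass bounds for the two-stage problem.

For one function, the optimal single-pass ratio is $1/2$ [1, 7]. With $p$ passes one gets $1-1/e-O(1/p)$ [12, 20], and few passes with small memory cannot beat $1-1/e$ [16]. Hajiaghayi, Mittal and Monemizadeh [9] recently extended the $O(1/p)$ bound to matroids. They also proved a gap of $\Omega(1/p)$ for algorithms with polynomially many queries and memory subquadratic in the solution size. Our hard instance, like theirs, is a tree whose useful branches are revealed too late. Ours withstands any polynomial memory in the model of Section 3, and it yields a larger gap.

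Several of our tools have precedents. Non-oblivious and time-dependent potentials appear in [8, 10]. Keeping one solution for every size appears in [15], and pricing a slot by a weighted average of the values held appears in [6]. Kapralov [14] found the Gamma distribution, with a $1/\sqrt p$ loss, in the analysis of a $p$-pass matching algorithm. Our lower bound uses tree pointer jumping [5, 19, 22] and the standard device of hiding optimal elements among look-alikes [13, 20]. The distributed protocol is that of Barbosa et al. [3, 4].

## 3 Problem Definition

Write $A+e=A\cup\{e\}$ and $f(e\mid A)=f(A+e)-f(A)$. A function $f$ is **monotone submodular** if $f(e\mid A)\ge f(e\mid B)\ge0$ whenever $A\subseteq B$. We assume $f(\varnothing)=0$.

**Problem Statement.** We are given monotone submodular functions $f_1,\dots,f_m$ on a set $\Omega$ of $n$ elements, and integers $k\le\ell$. We seek a set $S$ of at most $\ell$ elements that maximizes
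$$G(S)=\frac1m\sum_{i=1}^m\ \max_{T\subseteq S,\ |T|\le k}f_i(T).$$
Let $O$ be an optimal summary, let $O_i\subseteq O$ be its best set for $f_i$, and let $\mathrm{OPT}=G(O)$. We omit the trivial cases $\ell=1$ and $\mathrm{OPT}=0$.

Our algorithms also output sets $T_i\subseteq S$ of size at most $k$, and their **value** is $\frac1m\sum_if_i(T_i)$. Our lower bound credits an algorithm with the full $G(S)$.

**Streaming model.** Elements arrive in an adversarial order, which is the same in every pass. An element can enter memory only when it arrives. The algorithm may evaluate any $f_i$ on any set consisting of stored elements and the current element. Its output must consist of stored elements. Memory $s$ means at most $s$ elements and $s$ words of $O(\log n)$ bits.

We record two facts about $\rho_k$.

**Lemma 1.** *(a) $\Psi$ is nondecreasing and concave, and $0.58<\rho_k\le1-1/e$.*

*(b) Let $0<h<1$, $hk\le1$, $Ph\le1$ and $\theta=h(k-1)/(1-h)$. Then*
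$$h\sum_{s=0}^{P-1}(1-h)^s\Pr[\mathrm{Bin}(s,\theta)<k]\ \ge\ Ph\,\rho_k .$$

*Proof.* (a) The first two derivatives of $\Psi$ are the expected first and second differences of $\phi$, which is nondecreasing and concave. For $N\sim\mathrm{Poi}(k)$ we have $\mathbb E(1-1/k)^N=1/e$. Hence
$$0\le 1-\frac1e-\rho_k\le\frac{\mathbb E(N-k)^+}{ek}=\frac{\Pr[N=k]}{e}\le\frac1{e\sqrt{2\pi k}}.$$
This gives $\rho_k>0.58$ for $k\ge8$. For $k=1,\dots,7$ the rounded values are $0.6321$, $0.5808$, $0.5802$, $0.5826$, $0.5853$, $0.5878$ and $0.5899$.

(b) Perform $P$ independent trials. Each is red with probability $h$, blue with probability $h(k-1)$, and blank otherwise. The left side is the probability that a red trial occurs among the first $k$ colored trials. This equals $\mathbb E\,\phi(\mathrm{Bin}(P,hk))$. Replacing a Bernoulli summand by a Poisson variable of the same mean cannot increase the expectation of a concave function. So the left side is at least $\Psi(Phk)\ge Ph\,\Psi(k)$. ∎

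## 4 Streaming Algorithm

Each function keeps a **queue**: a finite sequence of elements, newest first, with repetitions allowed. Pushing $e$ onto $Q$ gives the queue $eQ$. Let $Q_j$ be the set of the first $j$ entries of $Q$, or of all entries if there are fewer. For a function $f$, put $x_j(Q)=f(Q_j)-f(Q_{j-1})\ge0$.

For nonnegative summable weights $a=(a_j)_{j\in\mathbb Z}$, write $\bar a_j=\sum_{j'\ge j}a_{j'}$ and define
$$V_a(Q)=\sum_{j\ge1}a_jf(Q_j),\qquad M_a(e,Q)=\sum_{j\ge1}a_jf(e\mid Q_{j-1}),\qquad X_a(Q)=\sum_{j\ge1}a_jx_j(Q).$$
Here $V_a$ is a potential, $M_a$ is the benefit of a push, and $X_a$ is its price. Since $(eQ)_j=Q_{j-1}+e$, we have
$$V_a(eQ)-V_a(Q)=M_a(e,Q)-X_a(Q).\tag{1}$$
The definitions also give
$$V_a(Q)=\sum_{j\ge1}\bar a_jx_j(Q),\qquad V_a(Q)-X_a(Q)=\sum_{j\ge1}a_jf(Q_{j-1}).\tag{2}$$

Let $\mathrm{Top}(Q)$ consist of the entries at the $k$ positions with the largest $x_j$. By submodularity, its value is at least the sum of these $x_j$. So (2) implies
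$$f(\mathrm{Top}(Q))\ge V_a(Q)\quad\text{if }\bar a_1\le1\text{ and }\sum_{j\ge1}\bar a_j\le k.\tag{3}$$

Angle brackets $\langle\cdot\rangle$ denote an average over the $m$ functions, each evaluated on its own queue. All queues start empty. All our algorithms return the set $S$ of selected elements, and take $T_i$ to be Top of the $i$-th queue.

### 4.1 One Element per Pass

We begin with an $\ell$-pass algorithm, **Queue-Greedy**. Let $h=1/\ell$ and $\theta=h(k-1)/(1-h)$, and let $c^t$ be the distribution of $k-\mathrm{Bin}(\ell-t,\theta)$.

In step $t=1,\dots,\ell$, select an element $e$ maximizing $\langle(V_{c^t}(eQ)-V_{c^t}(Q))^+\rangle$, breaking ties by a fixed order. Push $e$ onto every queue whose potential it increases.

**Theorem 2.** *Queue-Greedy has value at least $\rho_k\mathrm{OPT}$ and makes $O(km\ell n)$ queries.*

*Proof.* Fix a step and write $c=c^t$. Submodularity gives $\sum_{o\in O_i}f_i(o\mid Q_{j-1})\ge f_i(O_i)-f_i(Q_{j-1})$. By (1) and (2),
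$$\sum_{o\in O_i}\big(V_c(oQ)-V_c(Q)\big)\ge\bar c_1f_i(O_i)-V_c(Q)-(k-1)X_c(Q).$$
The selected element gains at least $h$ times the average of the right side over $i$.

We have $\bar c^{\,t-1}=\bar c-\theta c$, and so $V_{c^{t-1}}=V_c-\theta X_c$. Let $Y_t$ be $\langle V_{c^t}\rangle$ after step $t$. Then
$$Y_t\ge(1-h)Y_{t-1}+h\,\bar c^{\,t}_1\,\mathrm{OPT}.$$
Lemma 1(b) gives $Y_\ell\ge\rho_k\mathrm{OPT}$, and (3) applies to $c^\ell$. The weights vanish above $k$, so each gain takes $O(k)$ queries. ∎

### 4.2 Knowing OPT

To save passes we must select many elements in each pass. The queues then change while the elements of $O$ go by, and the proof above breaks down. We handle this in two steps. First, a queue asks for slightly more than the true price of a push, so that any movement of the queue leaves a surplus in the potential. Second, we use that surplus to pay for lowering the acceptance threshold.

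Fix $0<h\le10^{-4}$ such that $h\ell$ is an integer, and set
$$P=\lfloor1/h\rfloor,\qquad\theta=\frac{h(k-1)}{1-h},\qquad\eta=12hk.$$
A **schedule** is a sequence $\pi^0,\pi^1,\dots$ of probability distributions on $\mathbb Z$ with finite means, such that $\sum_{j\ge1}\bar\pi^0_j\le k$ and
$$\bar\pi^b_j-\bar\pi^{b+1}_j\ \ge\ \eta\max\{\pi^b_j,\pi^{b+1}_j\}\qquad\text{for all }b\ge0,\ j\in\mathbb Z.\tag{4}$$
We construct schedules in Section 4.3. Given one, let $B_t\sim\mathrm{Bin}(P-t,\theta/\eta)$ for $0\le t\le P$, and define coordinatewise
$$c^t=\mathbb E\,\pi^{B_t},\qquad d^t=\mathbb E\,\pi^{B_t+1},\qquad\alpha^t=\frac{\min\{c^t,d^t\}}{1+12h},\qquad\beta^t=\frac{\bar c^{\,t}-\bar d^{\,t}}{\eta}.$$
Note that $c^{t-1}=(1-\theta/\eta)c^t+(\theta/\eta)d^t$. Together with (2) and (4), this gives
$$\beta^t\ge\max\{c^t,d^t\},\qquad V_{c^t}-V_{d^t}=\eta X_{\beta^t},\qquad V_{c^{t-1}}=V_{c^t}-\theta X_{\beta^t}.\tag{5}$$

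The algorithm works in $P$ batches of $h\ell$ selections each. In batch $t$, the **bid** of a queue $Q$ for an element $e$ is
$$\mathrm{bid}(e,Q)=M_{\alpha^t}(e,Q)-X_{\beta^t}(Q).$$

**Algorithm 1: Queue-Streaming-Know-Opt**

*Input:* a schedule and a number $0<\nu\le\mathrm{OPT}$. Set the slack $\sigma\leftarrow h\nu$. For $t=1,\dots,P$:

1. Compute $D_t=\bar\alpha^t_1\,\nu-\langle V_{c^t}-X_{c^t}+kX_{\beta^t}\rangle$ from the current queues.
2. Make a pass. For each arriving $e$, repeat the following while batch $t$ has fewer than $h\ell$ selections and $\langle\mathrm{bid}(e,Q)^+\rangle\ge(D_t-\sigma)/\ell$: select $e$, and push it onto every queue with a positive bid.
3. If the batch is not full, the pass has *failed*. Set $\sigma\leftarrow2\sigma$ and return to step 2, keeping all selections.
4. Otherwise set $\sigma\leftarrow\max\{\sigma/2,h\nu\}$ and start the next batch.

Selections are counted with multiplicity, so $|S|\le Ph\ell\le\ell$. The guarantee depends on the schedule through
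$$A=h\sum_{t=1}^P(1-h)^{P-t}\,\bar c^{\,t}_1,\qquad\xi_t=\sum_{j\in\mathbb Z}(\beta^t_j-c^t_j),\qquad\Xi=h\sum_{t=1}^P\xi_t .$$

**Theorem 3.** *Algorithm 1 makes at most $3/h$ passes. Its value is at least $A\nu-(2\Xi+13h)\mathrm{OPT}$.*

*Proof.* A pass can fail only if its threshold is positive, which requires $\sigma<D_t\le\nu$. Hence $\sigma<2\nu$ throughout. There are $P$ successful passes, each of which at most halves $\sigma$. So at most $P+\log_2(2/h)$ passes fail, and the total is at most $3/h$.

Now fix a batch $t$ and drop the superscript $t$. For one function, let $Q^{\rm old}$ and $Q^{\rm new}$ be its first and last queues in the batch. Let $Q^*$ maximize $X_\beta$ among all its queues in the batch. Define its **movement** by
$$U=\sum_{\text{pushes}}M_\alpha(e,Q)+k\big(X_\beta(Q^*)-X_\beta(Q^{\rm old})\big),$$
where $Q$ is the queue just before the push of $e$. Put $U_t=\langle U\rangle$. We first show that movement creates a surplus.

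**Lemma 2.** $\displaystyle V_c(Q^{\rm new})-V_c(Q^{\rm old})\ge\sum_{\text{pushes}}\mathrm{bid}(e,Q)+12hU.$

*Proof.* By (1) and (5), a push increases each of $V_c$ and $V_d$ by at least $\mathrm{bid}(e,Q)+12hM_\alpha(e,Q)$. Sum these bounds, using $V_d$ until the queue reaches $Q^*$ and $V_c$ afterwards. Their sum is at most
$$V_d(Q^*)-V_d(Q^{\rm old})+V_c(Q^{\rm new})-V_c(Q^*).$$
By (5), this equals $V_c(Q^{\rm new})-V_c(Q^{\rm old})-\eta\big(X_\beta(Q^*)-X_\beta(Q^{\rm old})\big)$. Substituting $\eta=12hk$ gives the claim. ∎

Next we show that the slack can be large only if there is much movement.

**Lemma 3.** *Let $\sigma_t$ be the slack during the last pass of batch $t$. Then $\sum_t\sigma_t\le\nu+4\sum_tU_t$.*

*Proof.* Consider a failed pass of batch $t$ with slack $\sigma$. Fix a function $f=f_i$. For $o\in O$, let $Q^o$ be its queue when this pass finishes processing $o$. Let $E$ be the set of all elements pushed onto its queue during the batch.

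At every moment, $Q_{j-1}$ is contained in the union of $Q^{\rm old}_{j-1}$ and the elements pushed so far in the batch. Submodularity therefore gives
$$\sum_{o\in O_i}f(o\mid Q^o_{j-1})\ge f(O_i)-f(Q^{\rm old}_{j-1}\cup E)\ge f(O_i)-f(Q^{\rm old}_{j-1})-\sum_{\text{pushes}}f(e\mid Q_{j-1}).$$
Multiply by $\alpha_j$ and sum over $j\ge1$. Using (2), $\alpha\le c$ and $X_\beta(Q^o)\le X_\beta(Q^*)$, we obtain
$$\sum_{o\in O_i}\mathrm{bid}(o,Q^o)\ge\bar\alpha_1f(O_i)-(V_c-X_c+kX_\beta)(Q^{\rm old})-U.$$
Averaging over $i$ yields $\sum_{o\in O}\langle\mathrm{bid}(o,Q^o)^+\rangle\ge D_t-U_t$. Since the pass failed, each term on the left is less than the positive number $(D_t-\sigma)/\ell$. Hence $\sigma<U_t$.

The slack doubles after each failure, so the slacks of the failed passes of batch $t$ sum to at most $2U_t$. A failure raises $\sigma$ by $\sigma$, and a success lowers it by at least $(\sigma-h\nu)/2$. The slack never falls below its initial value. Thus $\sum_t(\sigma_t-h\nu)/2\le2\sum_tU_t$, which proves the lemma. ∎

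Let $Y_t$ be $\langle V_{c^t}\rangle$ after batch $t$. Each of the $h\ell$ selections in that batch has $\langle\mathrm{bid}^+\rangle\ge(D_t-\sigma_t)/\ell$. By Lemma 2,
$$Y_t\ge\langle V_c(Q^{\rm old})\rangle+h(D_t-\sigma_t)+12hU_t.$$
To expand $D_t$, we use the following consequence of (5):
$$V_c-h(V_c-X_c+kX_\beta)=(1-h)V_{c^{t-1}}-hX_{\beta-c}.$$
Each $x_j$ is at most $\max_{e\in S}f_i(\{e\})$. Hence $\langle X_{\beta-c}\rangle\le\xi_tG(S)\le\xi_t\mathrm{OPT}$.

Since $c$ and $d$ are probability distributions, $\sum_j(c_j-d_j)^+=\sum_j(d_j-c_j)^+\le\xi_t$. Hence $\bar\alpha_1\ge\bar c_1-\xi_t-12h$. Combining these bounds gives
$$Y_t\ge(1-h)Y_{t-1}+h\,\bar c^{\,t}_1\nu-h(2\xi_t+12h)\mathrm{OPT}-h\sigma_t+12hU_t.$$
We unroll this inequality, using $1/3\le(1-h)^{P-t}\le1$ for $1\le t\le P$:
$$Y_P\ge A\nu-(2\Xi+12h)\mathrm{OPT}-h\Big(\sum_t\sigma_t-4\sum_tU_t\Big).$$
Lemma 3 bounds the last parenthesis by $\nu$. Applying (3) to $c^P=\pi^0$ proves Theorem 3. ∎

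### 4.3 Choosing the Schedule

The two regimes of Theorem 1 correspond to two different schedules.

**Lemma 4.** *Let $\varepsilon=\min\{\sqrt h,h\sqrt k\}$. There is a schedule with $\Xi=O(\varepsilon)$ and $A\ge\rho_k-O(\varepsilon)$, where the hidden constants are absolute.*

*Proof.* For any schedule, define the excess drift
$$\mathcal E_b=\mathrm{mean}(\pi^0)-\mathrm{mean}(\pi^b)-\eta b.$$
Summing (4) over $j$ shows that $\mathcal E_b$ is nondecreasing in $b$. Summing the identity $\bar c^{\,t}-\bar c^{\,t-1}=\theta\beta^t$ over $j$ and $t$ gives $\theta\sum_t\xi_t=\mathbb E\,\mathcal E_{B_0}\le\mathcal E_P$. For $k\ge2$ we have $\theta\ge hk/2$, and therefore
$$\Xi\le2\mathcal E_P/k.\tag{6}$$

**Case 1: $\eta\le1/2$.** In this case $\varepsilon=h\sqrt k$. Let $H_b$ be the distribution function of a sum of $b$ independent geometric variables on $\{0,1,\dots\}$, each of mean $\eta$. Define
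$$\kappa=\frac{1+\eta}{1-\eta},\qquad\bar\pi^b_j=H_b(k-j)^\kappa .$$
Then $\pi^0$ is the point mass at $k$, and $\kappa-1\le4\eta$.

*Condition (4).* Put $z=k-j$. Both sides vanish if $z<0$, so let $z\ge0$. Memorylessness gives
$$(1+\eta)H_{b+1}(z)=H_b(z)+\eta H_{b+1}(z-1).$$
Convexity of $y\mapsto y^\kappa$ now yields $\bar\pi^b_j-\bar\pi^{b+1}_j\ge\eta\pi^{b+1}_j$.

For the other inequality, define $u\in[0,1]$ by $H_b(z-1)=(1-u)H_b(z)$. The sequence $H_b$ is a convolution of log-concave sequences, so it is log-concave [11]. Thus $H_b(z-a)\le(1-u)^aH_b(z)$ for all $a\ge0$. Averaging over a geometric $a$ gives $H_{b+1}(z)\le H_b(z)/(1+\eta u)$. It remains to check that
$$1-(1+\eta u)^{-\kappa}\ge\eta\big(1-(1-u)^\kappa\big).$$
Both sides vanish at $u=0$. Their derivatives are ordered correctly because
$$(1+\eta u)^{-\kappa-1}\ge e^{-(\kappa+1)\eta u}=e^{-(\kappa-1)u}\ge(1-u)^{\kappa-1}.$$

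*The bound on $\Xi$.* The distribution $H_P$ has mean $\eta P$ and variance $P\eta(1+\eta)\le18k$. Writing means in terms of its quantile function and applying Cauchy–Schwarz, we get
$$\mathcal E_P=\int_0^1\big(H_P^{-1}(y)-\eta P\big)\big(\kappa y^{\kappa-1}-1\big)\,dy\le\sqrt{18k}\cdot\frac{\kappa-1}{\sqrt{2\kappa-1}}=O(hk^{3/2}).$$
For $k\ge2$, inequality (6) gives $\Xi=O(h\sqrt k)$. For $k=1$ we have $\theta=0$, so $\xi_t=\mathcal E_1/\eta$. This is at most $\kappa-1=O(h)$, because $y-y^\kappa\le(\kappa-1)(1-y)$ on $[0,1]$.

*The bound on $A$.* Put $r^t=\beta^t-c^t\ge0$. Then $\bar c^{\,t-1}_j=(1-\theta)\bar c^{\,t}_j+\theta\bar c^{\,t}_{j+1}-\theta r^t_j$. Iterating down from $t=P$ gives
$$\bar c^{\,t}_1=\Pr[\mathrm{Bin}(P-t,\theta)<k]-\theta\sum_{t'=t+1}^P\mathbb E\,r^{t'}_{1+\mathrm{Bin}(t'-t-1,\theta)}.$$
For every $a\ge0$ we have $\theta\sum_{s\ge0}\Pr[\mathrm{Bin}(s,\theta)=a]\le1$. So the subtracted terms, summed over $t$, total at most $\sum_{t'}\xi_{t'}$. Lemma 1(b) now gives $A\ge(1-h)\rho_k-\Xi$.

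**Case 2: $\eta>1/2$.** In this case $1/k<24h$ and $\varepsilon=\Theta(\sqrt h)$. Let $Z$ have density $e^{-|z|}/2$. Put $w=k\sqrt h$ and $\Delta=\eta e^{48\sqrt h}\le2\eta$. Let $\pi^b$ be the distribution of
$$\lfloor k-w+wZ-b\Delta\rfloor .$$
Then $\sum_{j\ge1}\bar\pi^0_j\le k-w+w\,\mathbb EZ^+\le k$.

*Condition (4).* Let $g$ be the density of $k-w+wZ-b\Delta$. The quantities $\bar\pi^b_j-\bar\pi^{b+1}_j$, $\pi^b_j$ and $\pi^{b+1}_j$ are the integrals of $g$ over $[j,j+\Delta]$, $[j,j+1]$ and $[j+\Delta,j+\Delta+1]$, respectively. These intervals lie in an interval of length $\Delta+1\le4\eta$. There $g$ varies by a factor of at most $e^{4\eta/w}=\Delta/\eta$. This proves (4).

*The bound on $\Xi$.* We have $\mathcal E_P\le P(\Delta-\eta)+1=O(k\sqrt h)$. By (6), $\Xi=O(\sqrt h)$.

*The bound on $A$.* Take $B_t$ independent of $Z$, and put $Z_t=1+w-wZ+\Delta B_t-kh(P-t)$. Since $\Delta\,\mathbb EB_t=kh(P-t)(1+O(\sqrt h))$, the mean of $Z_t$ is $O(k\sqrt h)$ in absolute value. Its variance is at most $2w^2+\Delta^2P=O(k^2h)$. Therefore
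$$1-\bar c^{\,t}_1\le\Pr[Z_t>kht]\le\min\{1,\ O(1/(ht^2))\}.$$
Summing over $t$ gives $A\ge1-(1-h)^P-O(\sqrt h)\ge1-1/e-O(\sqrt h)$. This suffices, since $\rho_k\le1-1/e$. ∎

### 4.4 Guessing OPT

We now assemble **Queue-Streaming**.

*Proof of Theorem 1(a).* By taking $C_1$ large, we may assume $p>10^5$. If $\ell\le p$, run Queue-Greedy. Otherwise put $p'=\lfloor(p-1)/6\rfloor$ and $h=\lfloor\ell/p'\rfloor/\ell$, so that $1/(2p')\le h\le1/p'$.

Use the first pass to find $\mu=\max_eG(\{e\})$. Submodularity of the $f_i$ gives $\mu\le\mathrm{OPT}\le\ell\mu$. In the remaining passes, run Algorithm 1 with the schedule of Lemma 4, in parallel for all values $\nu=\mu(1+\varepsilon_{k,p})^a\le\ell\mu$ with integer $a\ge0$. Return the solution of largest value.

The pass bound in Theorem 3 does not use $\nu\le\mathrm{OPT}$, so every run ends within $3/h\le p-1$ passes. One guess satisfies $(1-\varepsilon_{k,p})\mathrm{OPT}\le\nu\le\mathrm{OPT}$. For that guess, Theorem 3 and Lemma 4 give the claimed ratio. There are $O(\log(2\ell)/\varepsilon_{k,p})$ runs, and each stores at most $\ell$ elements. ∎

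Each run also keeps $O(m\ell)$ pointers and counters, from which all real quantities can be recomputed. Each bid takes $O(\ell)$ queries. The algorithm thus belongs to the class covered by Theorem 1(b).

## 5 Streaming Lower Bound

Let $\Gamma_p$ be the average of $p$ independent exponential variables of mean one, and put
$$\rho_{k,p}=\mathbb E\,\Psi(k\Gamma_p).$$

**Theorem 4.** *Fix $k,p\ge1$ and $\epsilon>0$. There is an $\ell$ such that, for infinitely many $n$ and with $m=O(\log n)$, every randomized $p$-pass algorithm with ratio $\rho_{k,p}+\epsilon$ needs memory $\Omega(n^{1/(p+1)}/\log n)$. This holds for coverage functions. The hidden constants depend on $k$, $p$ and $\epsilon$.*

*Proof.* We build a random instance from a small probability $\delta$ and large integers $L$ and $W$. The parameters $\delta$ and $L$ will be constants, and $W$ will grow.

**The tree.** Take a tree of depth $p$. The children of each internal node $v$ form $L$ *phases* of $W$ nodes each. In each phase $t$, a *pointer* picks one child $u^*(v,t)$, uniformly and independently. The root is *good*, and so is every pointed child of a good node. There are $L^p$ good leaves.

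**The elements.** Each leaf holds $k$ *rows* of $W$ elements. In each row of each good leaf, one uniformly random element is *planted*. Let $K$ be the set of planted elements, and put $\ell=|K|=kL^p$. Then $n=\ell W^{p+1}$.

The *phase path* of a leaf is the sequence $(t_1,\dots,t_p)$ of phases on its path from the root. Leaves arrive in lexicographic order of their phase paths, with ties broken in a fixed way. The elements of a leaf arrive row by row.

**The functions.** Given the pointers, the $m$ functions are generated independently as follows. Draw a uniform start time $\omega_v\in\{1,\dots,L\}$ for each internal node $v$. Draw a coin $\chi_u\sim\mathrm{Bernoulli}(\delta)$ for each non-root node $u$.

Phase $t$ of $v$ is *open* if $t\ge\omega_v$ and $\chi_{u^*(v,t')}=0$ for all $\omega_v\le t'<t$. The root is *active*. A child $u$ in phase $t$ of $v$ is active if $v$ is active, that phase is open, and $\chi_u=1$.

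Let $R_i$ be the set of elements in the leaves that are active for function $i$. A node has at most one active pointed child, so $|R_i\cap K|$ is $0$ or $k$. Define
$$f_i(T)=1-(1-1/k)^{|(T\cap R_i)\setminus K|}\Big(1-\frac{|T\cap R_i\cap K|}{k}\Big).$$
This is a coverage function. Indeed, it is the probability of a union of events of probability $1/k$ each, where the planted events are disjoint and each other event is independent of all the rest. If $|T\cap K|\le1$, then $f_i(T)$ equals
$$f^0_i(T)=1-(1-1/k)^{|T\cap R_i|}.$$

We first bound the value of summaries that miss the good leaves.

**Lemma 5.** *For every $\zeta>0$, one can choose $\delta$ and $L$ so that the following hold for all $W$ and all pointers. We have $\mathbb E\,G(K)\ge1-\zeta$. Every fixed set $S$ of at most $\ell$ elements outside the good leaves has $\mathbb E\,G(S)\le\rho_{k,p}+\zeta$.*

*Proof.* Consider one function $f_i$. Its active good nodes form a path from the root. Let $\omega_r$ be the start time of the node at depth $r-1$ on this path. Starting at phase $\omega_r$, read the coins of that node's pointed children, and let $g_r$ be the number read up to and including the first $1$. Use fresh randomness beyond phase $L$, and also if the path has already ended.

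The variables $\omega_1,g_1,\dots,\omega_p,g_p$ are independent, and each $g_r$ is geometric with mean $1/\delta$. The path continues through phase $\omega_r+g_r-1$ if this number is at most $L$. So it reaches a leaf with probability at least $1-p/(\delta L)$, and then $f_i(K)=1$. This proves the first claim for $L\ge p/(\delta\zeta)$.

For the second claim, put $N=|S\cap R_i|$, so that $\mathbb E\,G(S)=\mathbb E\,\phi(N)$. Let $\ell\lambda_r$ be the number of elements of $S$ whose first non-good ancestor has depth $r$, where a leaf counts as an ancestor of its elements. Then $\sum_r\lambda_r\le1$.

Fix an element counted by $\lambda_r$. Let $u$ be its first non-good ancestor, lying in phase $t$ of a good node $v$. Condition on $g=(g_1,\dots,g_p)$. Because the start times are uniform, the following bounds hold, each conditionally on the preceding events.

- The node $v$ is active with probability at most $L^{-(r-1)}$.
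- Phase $t$ of $v$ is open with probability at most $g_r/L$.
- The coin $\chi_u$ equals $1$ with probability $\delta$.
- Each further node on the way to the leaf is active with probability at most $\frac\delta L\sum_{a\ge0}(1-\delta)^a=1/L$.

Multiplying these bounds and using $\ell=kL^p$, we get
$$\mathbb E[N\mid g]\le k\sum_r\lambda_r\,\delta g_r.\tag{7}$$

Now let $\mathcal H$ consist of $g$ and the start times and coins of all good nodes. Given $\mathcal H$, the count $N$ is a sum of independent counts $N_u$, one for each non-good child $u$ of a good node. Each $N_u$ is nonzero with some probability $\delta_u\le\delta$.

Such a count is stochastically dominated by a compound Poisson variable with rate $\delta_u/(1-\delta)\ge-\ln(1-\delta_u)$, whose jumps are distributed as $N_u$ given $N_u>0$. Hence $N$ is dominated by a sum $\sum_{a\ge1}a\cdot\mathrm{Poi}(y_a)$ of independent terms, with total mean $\mathbb E[N\mid\mathcal H]/(1-\delta)$.

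By Jensen's inequality, replacing $a\cdot\mathrm{Poi}(y_a)$ by a sum of $a$ independent copies of $\mathrm{Poi}(y_a)$ cannot decrease the expectation of a concave function. Therefore
$$\mathbb E[\phi(N)\mid\mathcal H]\le\Psi\Big(\frac{\mathbb E[N\mid\mathcal H]}{1-\delta}\Big).$$
Concavity of $\Psi$ and (7) now give
$$\mathbb E\,\phi(N)\le\mathbb E\,\Psi\Big(\frac k{1-\delta}\sum_r\lambda_r\delta g_r\Big)\le\mathbb E\,\Psi\Big(\frac k{(1-\delta)p}\sum_r\delta g_r\Big).$$
The last step holds because the middle expression is symmetric, concave and nondecreasing in $\lambda$.

As $\delta\to0$, each $\delta g_r$ converges in distribution to an exponential variable of mean one. Since $\Psi$ is bounded and continuous, the right side tends to $\rho_{k,p}$. Choose $\delta$ accordingly, and then choose $L$. ∎

Fix the random bits of an algorithm with memory $s$. Its **null run** is its execution with the oracles $f^0_i$ in place of the $f_i$.

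**Lemma 6.** *The true run differs from the null run with probability at most $\ell ps/W$.*

*Proof.* The null run is independent of which element is planted in each row. Consider one of the $\ell$ rows of the good leaves, in one of the $p$ passes. Its planted element is in memory at the end of that row with probability at most $s/W$.

If this never happens, a planted element is accessible only while its own row is being read. Then every query contains at most one planted element, and the two runs agree. ∎

**Lemma 7.** *There is a number $\Lambda=O(p^2s(m+\log n))$ such that the null run outputs an element of a good leaf with probability at most $L^p\big(s/W+p\sqrt{\Lambda/W}\big)$.*

*Proof.* Fix a phase path $\mathbf t=(t_1,\dots,t_p)$. The nodes reached through these phases form a $W$-ary tree. Let $v_0,\dots,v_p$ be its good nodes. We bound the probability of outputting an element of $v_p$, and then sum over the $L^p$ choices of $\mathbf t$.

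For $1\le r\le p$, give player $r$ the pointers $u^*(v,t_r)$ of all nodes $v$ at depth $r-1$ in this tree. Fix all other pointers, all start times and all coins, and make them public. The private pointers remain independent and uniform.

Whether a leaf with phase path $\mathbf t'\le\mathbf t$ is active is public information. If $\mathbf t'>\mathbf t$ and they first differ in position $r$, the only private pointers on which activity depends belong to player $r$. So each pass splits into consecutive segments. The first is known to a player $0$ who has no private input. The others are known to players $p,p-1,\dots,1$, in this order.

The players simulate the null run. After its segment, each player publishes the memory contents, including the $m$ activity bits of each stored element. In pass $r$, player $r$ also publishes $v_r$. The transcript has at most $\Lambda$ bits.

Let $\Pi_r$ be the transcript just before player $r$ speaks in pass $r$. It determines $v_{r-1}$. Let $\gamma_r$ be the expected total variation distance between the law of $v_r$ given $\Pi_r$ and the uniform law on its $W$ possible values. Player $1$ does not speak in $\Pi_1$, so $\gamma_1=0$.

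Let $r<p$. For a node $u$ at depth $r$, let $d_u$ be the total variation distance from uniform of its pointer, given $\Pi_r$. The pointers are initially independent. Pinsker's inequality and the chain rule for mutual information therefore give
$$\mathbb E\sum_ud_u^2\le\Lambda.$$
Given a transcript, the input of a player is conditioned only on agreeing with that player's own messages. Player $r+1$ is silent between $\Pi_r$ and $\Pi_{r+1}$, so the conditional law of its input does not change. Hence
$$\gamma_{r+1}=\mathbb E\,d_{v_r}\le\gamma_r+\mathbb E\,\frac1W\sum_{u\text{ child of }v_{r-1}}d_u\le\gamma_r+\sqrt{\Lambda/W},$$
where the sum is over children in the $W$-ary tree. It follows that $\gamma_p\le p\sqrt{\Lambda/W}$.

The elements of $v_p$ arrive in the segment of player $0$. To be output, such an element must be in memory when that segment ends in pass $p$. The at most $s$ elements stored at that moment are determined by $\Pi_p$. One of them lies in $v_p$ with probability at most $s/W+\gamma_p$. ∎

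To finish, assume $\rho_{k,p}+\epsilon\le1$ and apply Lemma 5 with $\zeta=\epsilon/5$. There are at most $(n+1)^\ell$ possible summaries. By Hoeffding's inequality, for a suitable $m=O(\ell\zeta^{-2}\log n)$, the expected maximum of $G$ over summaries outside the good leaves is at most $\rho_{k,p}+2\zeta$.

Suppose that $s$ is at most a sufficiently small constant times $W/\log n$. By Lemmas 6 and 7, the output meets a good leaf with probability at most $\zeta$. Since $G\le1$, its expected value is at most $\rho_{k,p}+3\zeta$. This is less than $(\rho_{k,p}+\epsilon)(1-\zeta)$, which is at most $(\rho_{k,p}+\epsilon)\,\mathbb E\,\mathrm{OPT}$. So the claimed ratio fails on some instance. As $W=(n/\ell)^{1/(p+1)}$, Theorem 4 follows. ∎

It remains to compare $\rho_{k,p}$ with $\rho_k$. This is where the cap of $k$ elements enters.

*Proof of Theorem 1(b).* The increments of $\phi$ drop from $(1-1/k)^{k-1}/k\ge1/(ek)$ to zero at the cap. Hence
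$$-\Psi''(a)\ge\frac{\Pr[\mathrm{Poi}(a)=k-1]}{ek}.$$
At $a=k$, this probability is at least $1/(e\sqrt k)$ by Stirling's bound. On $[k,k+\sqrt k]$, its logarithmic derivative is at least $-2/\sqrt k$. So $-\Psi''\ge e^{-4}k^{-3/2}$ on that interval.

Let $J(y)=\Psi(k)+\Psi'(k)y-\Psi(k+y)$. This is nonnegative by concavity. For $y\ge0$, the bound on $\Psi''$ gives
$$J(y)\ge\tfrac12e^{-4}k^{-3/2}\,y\min\{y,\sqrt k\}.$$
Since $\mathbb E\,\Gamma_p=1$, we obtain
$$\rho_k-\rho_{k,p}=\mathbb E\,J(k\Gamma_p-k)\ge\tfrac12e^{-4}\,\varepsilon_{k,p}\,\Pr[\Gamma_p\ge1+1/\sqrt p].$$
The last probability is positive for each $p$, and it has a positive limit by the central limit theorem. It is therefore bounded below by an absolute constant. Apply Theorem 4 with $\epsilon=(\rho_k-\rho_{k,p})/2$. On those instances, memory polynomial in $\ell$, $m$ and $\log n$ is polylogarithmic in $n$. ∎

For $p=1$, the variable $\mathrm{Poi}(k\Gamma_1)$ is geometric with mean $k$, which gives a closed form.

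**Corollary 1.** *No single-pass algorithm with memory polynomial in $\ell$, $m$ and $\log n$ has a ratio larger than*
$$\rho_{k,1}=\frac12\Big(1-\Big(\frac{k-1}{k+1}\Big)^k\Big).$$
*This bound is $4/9$ for $k=2$ and tends to $\frac12(1-e^{-2})$ as $k$ grows.*

## 6 Distributed Algorithm

Queue-Greedy also fits the multi-round protocol of Barbosa et al. [4]. The resulting algorithm, **Queue-Distributed**, keeps a pool of elements, which is initially empty.

In each of $r$ rounds, every element goes independently to one of $\mathsf M$ machines, chosen uniformly at random. Each machine runs Queue-Greedy on its own elements together with the pool. All selected elements then join the pool. The output is the best solution found in any round.

**Theorem 5.** *Queue-Distributed has expected value at least $(1-1/r)\rho_k\mathrm{OPT}$. Each machine holds at most $n/\mathsf M+r\mathsf M\ell$ elements in expectation.*

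*Proof.* Let $\mathcal P_a$ be the pool after round $a$, and let $I_a$ be the input of the first machine in that round, including the pool. Let $F_a$ be the set of $o\in O\setminus\mathcal P_{a-1}$ that Queue-Greedy selects when run on $I_a+o$.

No element of $O\setminus F_a$ beats the element selected at any step of the run on $I_a$. Adding all these elements to the input therefore leaves the run unchanged. By Theorem 2, its value is at least $\rho_kG(O\setminus F_a)$.

Given $\mathcal P_{a-1}$, the set $I_a+o$ has the same distribution as the input of the machine that receives $o$. Hence $\Pr[o\in F_a]=\Pr[o\in\mathcal P_a\setminus\mathcal P_{a-1}]$. These probabilities sum to at most one over all rounds.

Order each $O_i$. Let $w(o)$ be the average over $i$ of the marginal value of $o$ in that order, counted as zero when $o\notin O_i$. Then $\sum_{o\in O}w(o)=\mathrm{OPT}$, and submodularity gives $G(O\setminus F_a)\ge\mathrm{OPT}-\sum_{o\in F_a}w(o)$. Taking expectations and averaging over the $r$ rounds proves the guarantee. The memory bound holds because each round adds at most $\mathsf M\ell$ elements to the pool. ∎

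With two rounds the ratio exceeds $0.29$, compared with $0.216$ in [17].

## 7 Conclusion

We determined the limit $\rho_k$ of constant-pass two-stage summarization. We also determined, up to an absolute constant, the rate at which it can be approached for every $k$. Summarizing for many functions can require quadratically more passes than optimizing one. Our constants $C_1$ and $C_2$ are far apart, and the results do not give the exact ratio for a fixed small number of passes. We also do not show that the number of distributed rounds is optimal.
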